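# Learning Influence from Contagion with Hidden Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2019, Hoffmann and Caramanis showed that the edges of trees and of bounded degree networks can be found from the final infected sets of a contagion, even when nobody records where it started. We solve this hidden seed problem for general undirected networks under the independent cascade model. Suppose that the seeds are independent and that every vertex is infected with probability between $\gamma$ and $1-\gamma$. In time polynomial in the network size and $1/\gamma$, we learn a network that predicts the outbreak from every seed set. When each outbreak has a single source, the lower bound $\gamma$ suffices, even if the source never changes. We also determine when the edge probabilities themselves can be learned. The proofs rest on an inequality for the bridges of arbitrary outbreaks.

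## 1 Introduction

To plan a marketing campaign, or to judge how far a disease would travel from a given patient, one needs the influence function of a network, which describes the outbreak caused by each set of seeds [13]. The available records are often poor. A survey may tell who was eventually infected, but not when, and not who brought the infection in from outside.

This paper studies learning from such records under the *independent cascade model*. The problem was considered by Huang *et al.* [12] and by Hoffmann and Caramanis [11]. Other work requires the infection times [6, 16], or at least the seeds [1, 15, 17]. To our knowledge, no polynomial bound on samples or time was known for learning the influence function of a general network when the seeds are hidden.

Our use of bridges resembles an idea of Supeesun and Fakcharoenphol [17]. They seed a vertex $u$ and wait for the outbreak $\{u,v\}$, which is held together by one edge and therefore exposes it. This requires control of the seed, and the wait is exponential in the degree. However, a bridge in any outbreak is also the only link between its two sides. We prove that the information carried by all the bridges adds up, although no bridge is observed. This leads to three results.

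**The outbreak distribution.** The likelihood of a final infected set is log-concave in suitable coordinates. As a result, the outbreak distribution of every network can be learned in polynomial time.

**The influence function.** The learned network also predicts outbreaks from seed sets that never occur in the data. A vertex need never have been a seed for its influence to be learned.

**The edges.** All edge probabilities can be learned when every two vertices differ in status reasonably often. This condition is necessary.

Section 2 gives the definitions and reviews earlier work. Section 3 proves the inequality for bridges and presents the algorithm. Section 4 shows how to predict the effect of new seeds. Section 5 recovers the edges and separates the network from its hidden seeds.

## 2 Definitions and Results

Let $V$ be a set of $n\ge2$ vertices. Each pair has an unknown probability $p_{uv}=p_{vu}\in[0,1]$, which is zero for non-edges. The contagion starts by infecting a seed set. Each newly infected vertex $u$ then has one chance, with probability $p_{uv}$, to infect each uninfected vertex $v$. The final infected set is the *outbreak*. We write $Q^S$ for its distribution when the seed set is $S$, and call $S\mapsto Q^S$ the *influence function*.

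The learner receives independent outbreaks and nothing else. We consider two models.

- In the *independent seed model*, each vertex $v$ is a seed independently with an unknown probability $q_v\in[0,1]$.
- In the *single source model*, one seed is drawn from an unknown distribution $\nu$ on $V$.

The second model will be reduced to the first. The notation $\tilde O$ hides polylogarithmic factors in $n,1/\gamma,1/\varepsilon,1/\delta$, and polynomial time means polynomial in these four quantities.

We use a standard description of the independent seed model. Add a root $0$, and put $V_0=V\cup\{0\}$ and $p_{0v}=q_v$. Give each pair $e$ in $V_0$ the weight $w_e=-\ln(1-p_e)$. There are at most $n^2$ pairs. Let $\omega$ be the random multigraph with an independent Poisson($w_e$) number of copies of each pair $e$. Its components are called *clusters*, and they form a partition $\Pi$ of $V_0$.

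The outbreak, together with the root, is distributed as the cluster $A$ of the root [13]. We denote its distribution by $P_w$. For a vector $x$ indexed by pairs and disjoint sets $C,D$, let $x(C,D)=\sum_{u\in C,v\in D}x_{uv}$.

Two identities for Poisson variables will be used repeatedly. The first is the Mecke formula,
$$
\mathbb E\sum_{f\in\omega}F(\omega,f)=\sum_e w_e\,\mathbb E\,F(\omega+e,e). \tag{1}
$$
The second is $\partial_{w_e}\mathbb E F(\omega)=\mathbb E[F(\omega+e)-F(\omega)]$. It shows that the derivative in direction $x$ of the probability of an event $\mathcal E$ determined by $\Pi$ is
$$
\mathbb E\sum_{\{C,D\}}x(C,D)\big(1_{\mathcal E}(\Pi^{CD})-1_{\mathcal E}(\Pi)\big). \tag{2}
$$
Here the sum is over unordered pairs of distinct clusters, and $\Pi^{CD}$ is $\Pi$ with $C$ and $D$ merged.

**Previous Results.** Netrapalli and Sanghavi [16] showed that the likelihood is log-concave in $w$ when infection times are observed. Chen *et al.* [6] learn the probabilities from the seeds and the first step of the contagion. They require every vertex to be a seed with non-negligible probability.

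With seeds but no times, Amin, Heidari, and Kearns [1] learn trees. Supeesun and Fakcharoenphol [17] use chosen seeds to learn networks of bounded degree, and networks of large girth and low path growth rate. Narasimhan, Parkes, and Singer [15] bound the sample complexity of learning influence when training and test seeds have the same distribution. Their polynomial time algorithm for this model needs the times.

With neither seeds nor times, the methods of [9, 12] are supported by experiments. The closest theorem is due to Hoffmann and Caramanis [11]. For a uniformly random hidden source, they recover the edge set of a tree or a bounded degree network with nearly optimal sample size. They allow directed edges. To learn the probabilities they also use noisy infection times, and on general networks their method needs exponential time and samples.

**Our Results.** All of our algorithms run in polynomial time and succeed with probability at least $1-\delta$. None assumes a bound on the degree or the girth. Distances between distributions are in total variation unless stated otherwise.

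In the independent seed model, $\tilde O(n^2/\varepsilon^2)$ outbreaks suffice to learn $P_w$ within $\varepsilon$ (Theorem 3.3). Our main result is that, if every vertex is infected with probability in $[\gamma,1-\gamma]$, then polynomially many outbreaks suffice to learn all the distributions $Q^S$ within $\varepsilon$ (Theorem 5.5).

In the single source model, let $V_\gamma$ be the set of vertices infected with probability at least $\gamma$. Then $\tilde O(n^8/(\gamma\varepsilon^2))$ outbreaks suffice to learn $Q^S$ for all $S\subseteq V_\gamma$ (Theorem 4.4). In both models, Theorem 5.4 recovers every $p_{uv}$ if any two vertices differ in status with probability at least $\gamma$.

The exponents are large, and we do not improve the sample bounds of [11, 17] on the classes treated there.

The restriction to undirected networks cannot be removed. Take one directed edge from $u$ to $v$ with probability $1/2$, and let $q_u=1/2$ and $q_v=1/3$. The outbreaks $\emptyset,\{u\},\{v\},\{u,v\}$ have probabilities $1/3,1/6,1/6,1/3$. Exchanging $u$ and $v$ preserves this distribution but changes the influence function.

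## 3 Learning the Outbreak Distribution

A set $A\ni0$ is the root cluster exactly when it is connected and no edge leaves it. Hence
$$
P_w(A)=R_A(w)\,e^{-w(A,V_0\setminus A)}, \tag{3}
$$
where $R_A(w)$ is the probability that $\omega$ restricted to $A$ is connected. For $|A|=2$, this is the formula used in [17].

A bridge $f$ of a connected multigraph on $A$ splits $A$ into two sides. Let $K_f$ be the set of pairs with one end on each side, and let $w(K_f)$ be their total weight. The following lemma is the basis of the paper.

**Lemma 3.1.** *For finite positive weight vectors $w$ and $\theta$,*
$$
\ln\frac{R_A(\theta)}{R_A(w)}\le\mathbb E_w\Big[\sum_{f\text{ bridge}}\ln\frac{\theta(K_f)}{w(K_f)}\ \Big|\ \omega\text{ restricted to }A\text{ is connected}\Big].
$$

The lemma is a Poisson form of the entropy contraction of Cryan, Guo, and Mousa [7], and its proof follows the entropic independence argument of Anari *et al.* [2].

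We need a theorem of Brändén and Huh [5, Theorems 2.30 and 3.10]; see also [3]. A nonempty set $J$ of nonnegative integer vectors with a common sum is *M-convex* if it has the following property. Whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ such that moving one unit of $\alpha$ from $i$ to $j$ gives a member of $J$. The theorem says that $\sum_{\alpha\in J}z^\alpha/\alpha!$ is then log-concave on the positive orthant.

*Proof of Lemma 3.1.* Consider the pairs inside $A$ together with one dummy element that joins nothing. For a large integer $M$, choose the dummy's weights so that $w$ and $\theta$ both have total $M$ on these elements. For a sequence $\sigma$ of $M-k$ elements, let
$$
g_\sigma(z)=\sum z_{f_1}\cdots z_{f_k},
$$
summed over the sequences $(f_1,\dots,f_k)$ that connect $A$ together with $\sigma$. Call $\sigma$ *feasible* if $g_\sigma\ne0$, and then put $\rho_\sigma=g_\sigma(\theta)/g_\sigma(w)$. Note that $\partial_e g_\sigma=k\,g_{\sigma e}$.

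Fix a feasible $\sigma$ with $k\ge2$. We have $g_\sigma=k!\sum_{\alpha\in J}z^\alpha/\alpha!$, where $J$ consists of the multisets of size $k$ that connect $A$ together with $\sigma$. To see that $J$ is M-convex, suppose that $\alpha_i>\beta_i$. If removing a copy of $i$ from $\sigma+\alpha$ leaves $A$ connected, any $j$ with $\alpha_j<\beta_j$ works. Otherwise $i$ is a bridge, so $\alpha_i=1$ and $\beta_i=0$. Then $\beta$ contains another pair $j$ across the same cut. We have $\alpha_j=0$, and this $j$ works.

Thus $g_\sigma$ is log-concave. For positive $z$, put $c=\sum_e z_e g_{\sigma e}(\theta)/g_\sigma(\theta)$. The tangent inequality for $\ln g_\sigma$ at $\theta$ gives $g_\sigma(z/c)\le g_\sigma(\theta)$, that is, $g_\sigma(z)\le c^k g_\sigma(\theta)$.

Choose $z_e=w_e/\rho_{\sigma e}$ when $\sigma e$ is feasible. The other variables do not occur in $g_\sigma$. Then $c=1/\rho_\sigma$, so
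$$
g_\sigma(z)/g_\sigma(w)\le\rho_\sigma^{1-k}. \tag{4}
$$

Now draw $e_1,\dots,e_M$ independently with probabilities $w_e/M$, and condition on their connecting $A$. Given the prefix $\sigma$, the left side of (4) is the expected product of $1/\rho_{\sigma e}$ over the remaining $k$ draws $e$. These draws are exchangeable, so Jensen's inequality gives
$$
\frac{\ln\rho_\sigma}{k}\le\frac{\mathbb E[\ln\rho_{\sigma e}\mid\sigma]}{k-1},
$$
where $e$ is the next draw. By iteration, $\ln\rho_\emptyset\le M\,\mathbb E\ln\rho_{e_1\cdots e_{M-1}}$.

The last ratio equals $\theta(K_{e_M})/w(K_{e_M})$ if $e_M$ is a bridge, and $M/M=1$ otherwise. By exchangeability,
$$
\ln\rho_\emptyset\le\mathbb E\sum_{f\text{ bridge}}\ln\frac{\theta(K_f)}{w(K_f)}.
$$
Finally, let $M\to\infty$. Before conditioning, the numbers of copies of the pairs converge to independent Poisson variables. Hence $\rho_\emptyset\to R_A(\theta)/R_A(w)$. The sum over bridges is bounded independently of $M$, so its expectation also converges. ∎

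**Corollary 3.2.** *For every $A$, the function $\ln P_w(A)$ is concave on positive $w$.*

*Proof.* Put $x=\theta-w$, and use $\ln y\le y-1$ in Lemma 3.1. By (1), the resulting bound is
$$
\frac{1}{R_A(w)}\,\mathbb E_w\big[x(C,D);\ \omega\text{ restricted to }A\text{ has exactly two components }C,D\big].
$$
By (2), applied to the network on $A$, this equals $\langle\nabla\ln R_A(w),x\rangle$. Thus $\ln R_A$ lies below all its tangent planes. The other factor in (3) is log-linear. ∎

A related fact, that the expected rank in a matroid is concave in Poisson rates, is due to Dughmi, Roughgarden, and Yan [8].

Our algorithm maximizes the likelihood. Given $m$ samples, set $a=\delta/(3mn^2)$ and $b=\ln(1/a)$. Let $\mathcal B$ be the box of weight vectors with all coordinates in $[a,b]$.

> **Algorithm 1.** Learning from outbreaks $A_1,\dots,A_m$
>
> 1. Let $L(\theta)=\sum_i\ln P_\theta(A_i)$.
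> 2. By projected gradient ascent, maximize $L$ over $\mathcal B$ within additive error $1/2$.
> 3. Round each coordinate down to the grid $a+\zeta\mathbb Z$, where $\zeta=a/(2mn^2)$.
> 4. Return the resulting vector $\theta$ and the probabilities $\hat p_e=1-e^{-\theta_e}$.

Step 2 uses the algorithm of Guo and Jerrum [10]. It estimates the probability that a graph with independent edges is connected, within relative error $\eta$. Its expected running time is polynomial in the graph size, $1/\eta$, and the reciprocal of the smallest edge probability.

Let $w^\circ$ be the coordinatewise projection of the true weights onto $[a,b]$. Write
$$
h(w,\theta)^2=\sum_A\big(\sqrt{P_w(A)}-\sqrt{P_\theta(A)}\big)^2
$$
for the squared Hellinger distance.

**Theorem 3.3.** *Algorithm 1 runs in time polynomial in $n,m,1/\delta$. In the independent seed model, with probability at least $1-\delta$,*
$$
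h(w^\circ,\theta)^2=O\big(n^2\ln(mn/\delta)/m\big).
$$
*In particular, $\tilde O(n^2/\varepsilon^2)$ outbreaks suffice to learn $P_w$ within $\varepsilon$.*

*Proof.* The derivative of $\ln P_\theta(A)$ in $\theta_e$ is $0$ if $e$ lies outside $A$, and $-1$ if $e$ leaves $A$. If $e$ lies inside $A$, it is $R_{A/e}/R_A-1$, where $A/e$ denotes the network with $e$ contracted. Since $R_{A/e}\ge R_A\ge(1-e^{-a})R_{A/e}$, this value lies in $[0,1/a]$.

So every partial derivative of $L$ has absolute value at most $m/a$, and it can be estimated to any inverse polynomial accuracy by [10]. The function $L$ is concave and $\mathcal B$ has diameter at most $nb$. Projected gradient ascent with these estimates therefore performs Step 2 in polynomial time, with failure probability at most $\delta/3$. Rounding loses at most $n^2\zeta m/a=1/2$. Hence $L(\theta)\ge L(w^\circ)-1$.

Projection changes each $p_e$ by at most $a$. So the samples can be coupled with samples from $P_{w^\circ}$, with failure probability at most $mn^2a=\delta/3$. For samples from $P_{w^\circ}$ and a fixed grid point $\theta'$, Markov's inequality gives
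$$
\Pr[L(\theta')\ge L(w^\circ)-1]\le e^{1/2}\,\mathbb E\,e^{(L(\theta')-L(w^\circ))/2}=e^{1/2}\big(1-h(w^\circ,\theta')^2/2\big)^m.
$$
A union bound over at most $(1+b/\zeta)^{n^2}$ grid points proves the bound on $h$. The last claim follows because total variation distance is at most $h$. ∎

The proof also applies when the seeds are visible and have an arbitrary distribution. In each sample, merge the seed set into one vertex and let it play the role of the root. This is a linear substitution in the weights, so it preserves concavity. Thus, for undirected networks, the partial observation problem of [15] is solvable in polynomial time.

From now on we write $w$ for $w^\circ$. This changes the probability of any event about connections by at most $\delta/(3m)$. At the sample sizes used below, it affects $\gamma$ and $\varepsilon$ only by constant factors.

## 4 Learning the Effect of New Seeds

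We now show that two networks with similar outbreaks respond similarly to new seeds. Fix $w,\theta\in\mathcal B$, and put
$$
x=\theta-w,\qquad h=h(w,\theta),\qquad W=n^2b.
$$
The vectors $w,\theta,x$ all have $\ell_1$ norm at most $W$. For $0<s<1$, let $w_s=w+sx$ and $t=\min\{s,1-s\}$. A subscript $s$ refers to the weights $w_s$.

We need three lemmas. The first compares the weights between the outbreak and each uninfected cluster.

**Lemma 4.1.** $\displaystyle\mathbb E_s\sum_{C\ne A}x(A,C)^2\le 8nWh^2/t.$

*Proof.* For $\alpha,\beta>0$, let $\psi_s(\alpha,\beta)=(1-s)\alpha+s\beta-\alpha^{1-s}\beta^s$. This is concave in $s$, vanishes at $0$ and $1$, and equals $(\sqrt\alpha-\sqrt\beta)^2/2$ at $1/2$. Therefore
$$
t(\sqrt\alpha-\sqrt\beta)^2\le\psi_s(\alpha,\beta)\le(\sqrt\alpha-\sqrt\beta)^2. \tag{5}
$$

Apply Lemma 3.1 to $R_A(w)/R_A(w_s)$ and to $R_A(\theta)/R_A(w_s)$. Average the two inequalities with weights $1-s$ and $s$. The exponential factors in (3) cancel, and $\ln y\le y-1$ gives
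$$
P_w(A)^{1-s}P_\theta(A)^s\le P_s(A)\,e^{-Z(A)},
$$
where
$$
Z(A)=\mathbb E_s\Big[\sum_{f\text{ bridge in }A}\frac{\psi_s(w(K_f),\theta(K_f))}{w_s(K_f)}\ \Big|\ A\Big].
$$
There are at most $n$ bridges, and each contributes a number in $[0,1]$. So $0\le Z\le n$, and $1-e^{-Z}\ge Z/(2n)$. By (5),
$$
h^2\ge1-\sum_AP_w(A)^{1-s}P_\theta(A)^s\ge\frac{\mathbb E_sZ}{2n}.
$$

An added edge becomes a bridge of the root cluster exactly when it joins $A$ to another cluster $C$. Its two sides are then $A$ and $C$. Thus (1) gives
$$
\mathbb E_sZ=\mathbb E_s\sum_{C\ne A}\psi_s\big(w(A,C),\theta(A,C)\big).
$$
The lemma follows from (5), since $(\alpha-\beta)^2\le4W(\sqrt\alpha-\sqrt\beta)^2$ for $\alpha,\beta\le W$. ∎

The next lemma passes to two uninfected clusters $C$ and $D$. Had the outbreak also absorbed $C$, its weight to $D$ would have grown by exactly the weight between $C$ and $D$. Let $r_s(X)=\Pr_s[A\cap X\ne\emptyset]$, and let $r(X)$ be the same probability under $w$.

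**Lemma 4.2.** $\displaystyle\mathbb E_s\sum_{\{C,D\}}r_s(C\cup D)\,x(C,D)^2\le5n\,\mathbb E_s\sum_{D\ne A}x(A,D)^2.$

*Proof.* Let $B=\mathbb E_s\sum_{D\ne A}x(A,D)^2$. The pairs that include $A$ contribute exactly $B$.

Fix disjoint nonempty sets $C,D\subseteq V$. Let $A'$ be the root cluster after deleting $C\cup D$. Then
$$
r_s(C\cup D)=\mathbb E_s\big[1-e^{-w_s(A',C\cup D)}\big]\le\mathbb E_s\big[\min\{1,w_s(A',C)\}+\min\{1,w_s(A',D)\}\big].
$$
The event that $C$ and $D$ are clusters depends only on pairs that meet $C\cup D$. It is therefore independent of $A'$, and it implies $A=A'$. So the remaining pairs contribute at most
$$
\mathbb E_s\sum_{(C,D)}\min\{1,w_s(A,C)\}\,x(C,D)^2,
$$
summed over ordered pairs of distinct clusters other than $A$. Since $x(C,D)=x(A\cup C,D)-x(A,D)$, this is at most
$$
2\,\mathbb E_s\sum_{(C,D)}w_s(A,C)\,x(A\cup C,D)^2+2\,\mathbb E_s\sum_{(C,D)}x(A,D)^2.
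$$
By (1), the first expectation is the expectation of $\sum_{D\ne A}x(A,D)^2$ times the number of bridges in $A$. It is thus at most $nB$. The second is at most $nB$ because there are at most $n$ choices of $C$. The total is at most $(4n+1)B$. ∎

Define
$$
Y_s=\mathbb E_s\sum_{\{C,D\}:\ r(C\cup D)\ge\gamma}|x(C,D)|.
$$

**Lemma 4.3.** *Suppose that $h^2\le\gamma/16$. An event about $A$ that has probability at least $\gamma$ under $w$ has probability at least $\gamma/2$ under every $w_s$. Moreover,*
$$
Y_s\le9n^2h\sqrt{W/(\gamma t)}\qquad\text{and}\qquad\int_0^1Y_s\,ds\le26n^2h\sqrt{W/\gamma}.
$$

*Proof.* By Corollary 3.2,
$$
P_s(A)\ge\min\{P_w(A),P_\theta(A)\}\ge P_w(A)-2\sqrt{P_w(A)}\,\big|\sqrt{P_w(A)}-\sqrt{P_\theta(A)}\big|.
$$
Sum this over an event $\mathcal E$ with $P_w(\mathcal E)\ge\gamma$. The Cauchy–Schwarz inequality gives $P_s(\mathcal E)\ge P_w(\mathcal E)-2h\sqrt{P_w(\mathcal E)}\ge\gamma/2$.

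In particular, $r_s(C\cup D)\ge\gamma/2$ for every pair counted in $Y_s$. There are at most $n^2$ pairs, so Cauchy–Schwarz and the previous two lemmas give
$$
Y_s^2\le n^2\cdot\frac2\gamma\cdot5n\cdot\frac{8nWh^2}{t}=\frac{80n^4Wh^2}{\gamma t}.
$$
Finally, $\int_0^1t^{-1/2}\,ds=2\sqrt2$. ∎

Let $\hat Q^S$ be the distribution of the outbreak from $S$ in the learned network on $V$.

**Theorem 4.4.** *Let $V_\gamma$ be the set of vertices infected with probability at least $\gamma$. A polynomial time algorithm uses $\tilde O(n^8/(\gamma\varepsilon^2))$ outbreaks and, with probability at least $1-\delta$, achieves the following for all $S\subseteq V_\gamma$ simultaneously.*

*(a) In the independent seed model, it learns within $\varepsilon$ the distribution of the outbreak when $S$ is added to the hidden seeds.*

*(b) In the single source model, $\hat Q^S$ is within $\varepsilon$ of $Q^S$.*

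*Proof.* (a) The outbreak in question is the union of the clusters that meet $S\cup\{0\}$. Merging $C$ and $D$ can change it only if $C\cup D$ meets $S\cup\{0\}$, and then $r(C\cup D)\ge\gamma$. By (2), its distributions under $w$ and $\theta$ differ by at most $\int_0^1Y_s\,ds$. By Theorem 3.3 and Lemma 4.3, this is at most $\varepsilon$ for the stated sample size.

(b) Let $\tau\le\min\{\varepsilon,1/2\}$ be chosen below. Give Algorithm 1 a total of $m$ *padded* samples. Each is a real outbreak with probability $\tau$, and is empty otherwise.

Compare this with the independent seed model in which $q_v=\tau\nu(v)$. There the seed set is empty with probability at least $1-\tau$, and equals $\{v\}$ with probability at least $\tau(1-\tau)\nu(v)$. So the distribution of a padded sample is within $\tau^2$ of this model. Also, this model infects each vertex of $V_\gamma$ with probability at least $\tau\gamma/2$.

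Part (a) requires $m=m_0/\tau$, where $m_0$ is $\tilde O(n^8/(\gamma\varepsilon^2))$ times a polynomial in $\ln(1/\tau)$. We can therefore choose an inverse polynomial $\tau$ with $m\tau^2\le\delta$. The conclusion of (a) then holds for the padded samples with probability at least $1-2\delta$. By the Chernoff bound, at most $2m_0$ real outbreaks are used, except with probability $\delta$.

It remains to delete the root from both models. In the comparison model, a hidden seed appears with probability at most $\tau$. In the learned model, this probability is at most $\tau+\varepsilon$, by (a) with $S=\emptyset$. Hence $\hat Q^S$ and $Q^S$ differ by at most $2\varepsilon+2\tau\le4\varepsilon$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

The dependence on $\gamma$ and $\varepsilon$ is optimal up to logarithms. Let the source be $v$ with probability $\gamma$, and an isolated vertex otherwise. Let $v$ have one edge, of probability $1/2\pm2\varepsilon$. The two cases have Kullback–Leibler divergence $O(\gamma\varepsilon^2)$ per sample.

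## 5 Learning the Edges and the Influence Function

Section 4 controls sums of errors between clusters. To control individual pairs, we show that these sums cannot all cancel.

Write $u\leftrightarrow v$ if $u$ and $v$ lie in the same cluster. Call a network with finite weights *$\lambda$-separated* if $\Pr[u\not\leftrightarrow v]\ge\lambda$ for all $u\ne v$. For $u\in U$ and $y\notin U$, put
$$
\iota(u,U)=\Pr[u\not\leftrightarrow U\setminus\{u\}],\qquad \phi(u,y,U)=\Pr[y\leftrightarrow u\mid u\not\leftrightarrow U\setminus\{u\}].
$$

We use three known inequalities.

- Harris's inequality says that decreasing events are positively correlated.
- Van den Berg, Häggström, and Kahn [4, Theorem 1.4] proved that, given $u\not\leftrightarrow y$, an increasing function of the cluster of $u$ and an increasing function of the cluster of $y$ are negatively correlated. The same then holds for two decreasing functions.
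- Kozma and Nitzan [14, Lemma 2] deduced from [4] that
$$
\sum_{u\in U}\phi(u,y,U)\le1. \tag{6}
$$

The first lemma shows that separation of pairs lets a typical vertex be separated from a whole set.

**Lemma 5.1.** *In a $\lambda$-separated network, every set $U$ of $k\ge1$ vertices satisfies*
$$
c(U):=\frac1k\sum_{u\in U}\ln\frac1{\iota(u,U)}\le\ln\frac{41k^2}{\lambda^2}.
$$

*Proof.* We prove by induction that $c(U)\le\ln(2e/\lambda^2)+2\sum_{j=1}^{k-1}1/j$, which suffices. For $k=1$ we have $c(U)=0$.

For $k\ge2$, choose $y\in U$ that maximizes $\iota(y,U)$. Put $U'=U\setminus\{y\}$ and $\phi_u=\phi(u,y,U')$. Since $\iota(u,U)=(1-\phi_u)\iota(u,U')$,
$$
k\,c(U)=(k-1)c(U')-\ln\iota(y,U)-\sum_{u\in U'}\ln(1-\phi_u). \tag{7}
$$
Recall that $-\ln(1-\phi)\le2\phi$ for $0\le\phi\le1/2$. There are two cases.

*Case 1:* every $\phi_u$ is at most $1/2$. By (6), the last term of (7) contributes at most $2$. By the choice of $y$, we have $-\ln\iota(y,U)\le c(U)$. Hence $c(U)\le c(U')+2/(k-1)$.

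*Case 2:* some $\phi_u$ exceeds $1/2$. By (6), the other vertices contribute at most $1$ to the last term of (7). Let $T=U\setminus\{u,y\}$, and consider the decreasing events
$$
\mathcal F=\{u\not\leftrightarrow y\},\qquad\mathcal F_u=\{u\not\leftrightarrow T\},\qquad\mathcal F_y=\{y\not\leftrightarrow T\}.
$$
The inequality of [4], followed by Harris's inequality, gives
$$
\Pr[\mathcal F\cap\mathcal F_u]\Pr[\mathcal F\cap\mathcal F_y]\ge\Pr[\mathcal F]\Pr[\mathcal F\cap\mathcal F_u\cap\mathcal F_y]\ge\lambda^2\Pr[\mathcal F_u\cap\mathcal F_y].
$$
The left side equals $(1-\phi_u)\Pr[\mathcal F_u]\,\iota(y,U)$. The right side is at least $\lambda^2\phi_u\Pr[\mathcal F_u]$, because $\mathcal F_u$ and $u\leftrightarrow y$ together imply $\mathcal F_y$. Thus $(1-\phi_u)\iota(y,U)\ge\lambda^2/2$.

Now (7) gives $k\,c(U)\le(k-1)c(U')+\ln(2e/\lambda^2)$, which completes the induction. ∎

Put $N=n+1$ and $\Lambda(\lambda)=2N(41N^2/\lambda^2)^4$.

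**Lemma 5.2.** *Let $z$ be a vertex of a $\lambda$-separated network with at most $N$ vertices. For any real numbers $(\xi_u)_{u\ne z}$,*
$$
\sum_{u\ne z}|\xi_u|\le\Lambda(\lambda)\ \mathbb E\sum_{C\in\Pi:\ z\notin C}\Big|\sum_{u\in C}\xi_u\Big|.
$$

*Proof.* Let $\Xi$ be the expectation on the right, and let $\pi=(\lambda^2/(41N^2))^4$. Start with the set $U_0$ of all vertices. Obtain $U_{j+1}$ from $U_j$ by removing every $u\ne z$ with $\iota(u,U_j)\ge\pi$.

If $|U_j|\ge2$, then Lemma 5.1 and Markov's inequality show that at most $|U_j|/4\le(|U_j|-1)/2$ vertices have $\iota(u,U_j)<\pi$. So each round at least halves the number of vertices other than $z$. We reach $U_\ell=\{z\}$ with $2^\ell\le2N$.

Let $u$ be removed from $U_j$, and let $C_u$ be its cluster. Condition on $u\not\leftrightarrow U_j\setminus\{u\}$. Then $C_u\cap U_j=\{u\}$, and in particular $z\notin C_u$. The triangle inequality gives
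$$
|\xi_u|\le\frac1\pi\,\mathbb E\Big[\Big|\sum_{y\in C_u}\xi_y\Big|;\ C_u\cap U_j=\{u\}\Big]+\sum_{y\notin U_j}|\xi_y|\,\phi(u,y,U_j).
$$
Sum this over the removed vertices $u$. The clusters in the first term are distinct, so these terms total at most $\Xi/\pi$. By (6), the second terms total at most $T_j=\sum_{y\notin U_j}|\xi_y|$. Therefore $T_{j+1}\le2T_j+\Xi/\pi$. Since $T_0=0$, we get $T_\ell\le2N\Xi/\pi$. ∎

**Corollary 5.3.** *In a $\lambda$-separated network with at most $N$ vertices, every vector $x$ indexed by pairs satisfies*
$$
\|x\|_1\le\Lambda(\lambda)^2\ \mathbb E\sum_{\{C,D\}}|x(C,D)|.
$$

*Proof.* Apply Lemma 5.2 with $\xi_u=x_{uz}$, and sum over $z$. This gives
$$
2\|x\|_1\le\Lambda(\lambda)\sum_C\Pr[C\in\Pi]\sum_{v\notin C}|x(C,\{v\})|.
$$
Given that $C$ is a cluster, the other clusters are those of the network with $C$ deleted. That network is still $\lambda$-separated. Add an isolated vertex to it to serve as $z$, and apply Lemma 5.2 with $\xi_v=x(C,\{v\})$. The inner sum above is then at most
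$$
\Lambda(\lambda)\,\mathbb E\Big[\sum_{D\ne C}|x(C,D)|\ \Big|\ C\in\Pi\Big].
$$
Summing over $C$ counts each unordered pair of clusters twice. ∎

The condition in the next theorem concerns outbreaks that contain one vertex but not another. These are the events counted by the large girth algorithm of [17].

**Theorem 5.4.** *Suppose that, for all distinct $u,v\in V$, exactly one of the two is infected with probability at least $\gamma$. In the independent seed model, suppose also that every vertex stays uninfected with probability at least $\gamma$. Then, in either model, all $p_{uv}$ can be learned within $\varepsilon$, with probability at least $1-\delta$, using polynomial time and samples.*

*Proof.* Consider independent seeds first. The hypothesis implies that $w$ is $\gamma$-separated. It also implies that $r(C\cup D)\ge\gamma$ for every two clusters, so $Y_s$ counts all pairs.

Take $m$ large enough that Lemma 4.3 applies and $\int_0^1Y_s\,ds\le\gamma/4$. By (2), the network $w_{1/2}$ is $(\gamma/4)$-separated. Corollary 5.3 and Lemma 4.3 give
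$$
|\hat p_{uv}-p_{uv}|\le\|x\|_1\le\Lambda(\gamma/4)^2\,Y_{1/2}\le9\Lambda(\gamma/4)^2n^2h\sqrt{2W/\gamma}.
$$
By Theorem 3.3, this is at most $\varepsilon$ for polynomial $m$.

For a single source, pad the samples as in Theorem 4.4(b). The comparison model is $(\gamma/2)$-separated, and $r(C\cup D)\ge\tau\gamma/2$ for every two clusters. Use $\tau\gamma/2$ in place of $\gamma$ in the definition of $Y_s$ and in Lemma 4.3, and keep the factor $\Lambda(\gamma/4)$. The required $m$ then depends on $\tau$ only through $1/\tau$ times a polynomial in $\ln(1/\tau)$. So an inverse polynomial $\tau$ again gives $m\tau^2\le\delta$. ∎

If every nonzero $p_{uv}$ exceeds $2\varepsilon$, thresholding recovers the edge set exactly.

The condition on pairs is necessary. Suppose that $u$ and $v$ differ in status with probability $\gamma$, and that $p_{uv}\le1-3\varepsilon$. Adding an edge $uv$ changes the outbreak only when they differ. So raising $p_{uv}$ by $3\varepsilon$ moves the outbreak distribution by at most $\gamma$. An algorithm that succeeds with probability $2/3$ on both networks needs at least $1/(3\gamma)$ samples.

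Our main theorem needs no condition on pairs. It therefore covers networks whose edges cannot be learned.

**Theorem 5.5.** *In the independent seed model, suppose that every vertex is infected with probability in $[\gamma,1-\gamma]$. With polynomially many samples, Algorithm 1 returns, with probability at least $1-\delta$, a network for which $\hat Q^S$ is within $\varepsilon$ of $Q^S$ for every $S\subseteq V$.*

*Proof.* Let $\Pi^-$ be the partition of $V$ into components after deleting the root. It determines the outbreak from every $S$. By (2), applied without the root, it suffices to show that
$$
\int_0^1\mathbb E_s\sum_{\{C,D\}\subseteq\Pi^-}|x(C,D)|\,ds\le\varepsilon. \tag{8}
$$
Take $m$ large enough that Lemma 4.3 applies. Note that $Y_s$ counts all pairs of clusters of $\Pi$. Fix $s$, and let $\lambda=\min\{\gamma/(4n),\,\varepsilon/(2nW)\}$.

We first group vertices that are almost always connected. Begin with the singletons of $V$, and consider the network without the root in which every current group is contracted. If two groups are disconnected there with probability less than $\lambda$, merge them. Repeat until no such pair remains.

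There are fewer than $n$ merges. So, except with probability $n\lambda$, none of the disconnection events that prompted a merge occurs. In that case, induction on the merges shows that every final group lies inside one part of $\Pi^-$. Call this last event $\mathcal G$.

Let $G'$ be the network with the final groups contracted and the root restored. Let $x'$ be obtained by summing $x$ between its vertices. We claim that $G'$ is $(\lambda\gamma/4)$-separated.

On $\mathcal G$, the clusters of $G'$ are those of $\Pi$. By Lemma 4.3, each group is therefore disconnected from the root with probability at least $\gamma/2-n\lambda\ge\gamma/4$. Two groups are disconnected in $G'$ if they are disconnected without the root and one of them is disconnected from the root. Harris's inequality now proves the claim.

The clusters of $G'$ are always unions of clusters of $\Pi$. Corollary 5.3 and the triangle inequality thus give
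$$
\|x'\|_1\le\Lambda(\lambda\gamma/4)^2\,Y_s.
$$
On $\mathcal G$, the parts of $\Pi^-$ are unions of groups, so the sum in (8) is at most $\|x'\|_1$. Otherwise it is at most $\|x\|_1\le W$. The integrand in (8) is therefore at most $\Lambda(\lambda\gamma/4)^2Y_s+n\lambda W$. By Lemma 4.3, the integral is at most
$$
26\,\Lambda(\lambda\gamma/4)^2\,n^2h\sqrt{W/\gamma}+\varepsilon/2.
$$
Both $W$ and $1/\lambda$ grow only logarithmically with $m$. By Theorem 3.3, this bound is at most $\varepsilon$ for polynomial $m$. ∎

Neither bound on the infection probabilities can be dropped. An edge between two vertices that are never infected leaves no trace in the data. Nor does an edge between two vertices that are always seeds.

With accuracy $\varepsilon/n$, Theorem 5.5 gives the expected outbreak size of every seed set within $\varepsilon$. Running the greedy algorithm of [13] on the learned network therefore yields a $(1-1/e-O(\varepsilon))$-approximation for influence maximization, using only outbreaks with hidden seeds.
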